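\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{Why strengthening gap junctions may block, and then restore,\\ propagation in random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gap junctions that are too weak or too strong can stop action potentials, and the theory for regular trees points to one ideal range of the conductance $g$. We prove that randomly wired networks near the percolation threshold can have two separate ranges. Our cells are fully coupled, with a cubic firing current and no recovery variable. On the lattice $\ZZ^d$, $d\ge2$, with each junction present with probability $p$ slightly above the critical value $p_c$, raising $g$ switches propagation on, off, and on again. The block and the subsequent restoration occur for every firing threshold $v_T<1/2$. The first window requires an explicit condition, which holds for instance when $d=2$ and $v_T\le0.15$. On a $k$-ary tree thinned in the same way, and for sufficiently small $v_T$, propagation switches on, off, on, and off. The second window then lies at $g$ of exact order $(p-p_c)^{-3}$. In both networks, no coupled cell in the second window is excitable when its neighbors are held at rest.
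\end{abstract}

\section{Introduction}

Heart myocytes and many neurons pass action potentials (APs) to one another through gap junctions. Stronger coupling does not always help. In cultured cardiac tissue, an AP that fails where a narrow strand opens into a large area can be rescued by partial uncoupling \cite{Rohr}. Munro Krull and B\"orgers \cite{MKB} explained this kind of non-monotonicity for a tree in which every cell has $k$ downstream neighbors. Treating those neighbors as if they stayed at rest, they found an ideal conductance. They also found a \emph{semi-active} regime, in which cells relay APs without being individually excitable. They suggested that their picture might extend to heterogeneous networks, with the most highly connected site deciding the outcome.

The networks that motivate this theory are irregular. Plexuses of axons are modeled by sparse random graphs \cite{LR,MB,Traub}. Damaged cardiac tissue is modeled by a lattice with randomly deleted junctions, and simulations show re-entry near the percolation threshold \cite{AB}. Effective medium theory predicts wave speeds in such media when the front is much wider than the heterogeneities \cite{AKB}. Does a network of this kind have one ideal range of conductances? For tissue there is an even more basic question. A lattice does not branch exponentially, and an AP can travel around obstacles. Can strong coupling stop propagation through the tissue as a whole?

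The closest mathematical work concerns ordered networks. For fully coupled regular trees, fronts spread at intermediate coupling and retreat at strong coupling. This was found in \cite{KKM}, where random networks were also simulated, and proved in \cite{HJSS}; see also \cite{HJ}. Pinning and retreat were recently established for periodic trees \cite{HSSY}. Block by a single enlargement is well understood \cite{BBC,FK,MJ}, and periodically repeated obstacles can block all invasion \cite{DR}. We know of no earlier proof that strong coupling blocks propagation in a random lattice, or that a random network has a second window.

We answer both questions for the cubic cell model of \cite{MKB}, with no assumption on downstream voltages. Each junction is present with probability $p$. On $\ZZ^d$, $d\ge2$, and for every threshold $v_T<1/2$, the density of junctions needed for propagation is strictly larger than $p_c$ at every large conductance $g$, but tends to $p_c$ as $g\to\infty$. Under an explicit condition on $v_T$, it equals $p_c$ on a range of small conductances. Tissue just above $p_c$ then conducts, fails, and conducts again as $g$ rises (Theorem \ref{thm:lattice}). On the $k$-ary tree, propagation at large $g$ is possible only when $g$ is of order $(p-p_c)^{-3}$, and for small $v_T$ it does occur there (Theorem \ref{thm:tree}). The first window is the one described in \cite{MKB}. In the second, the signal is relayed by large groups of cells, and the scale of $g$ is set by the distance to the percolation threshold.

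\section{Propagation into a group of cells}

\subsection{Model}

A network is a graph whose vertices are cells and whose edges are junctions. Each cell has at most $k+1$ neighbors. The voltages obey
\begin{equation}\label{eq:model}
\frac{dv}{dt}=F(v)+g\Delta v,\qquad F(v)=v(v-v_T)(1-v),\qquad \Delta v(x)=\sum_{y\sim x}\bigl(v(y)-v(x)\bigr),
\end{equation}
with $g>0$ and $0<v_T<1/2$. With $\gamma=v_T/4$, we have
\begin{equation}\label{eq:F}
|F'|\le1\ \text{on }[0,1],\qquad F\le1\ \text{on }[0,\infty),\qquad F(v)\le-\gamma v\ \text{on }[0,v_T/2].
\end{equation}
We write $\cE(\varphi)=\sum_{xy}(\varphi(x)-\varphi(y))^2$, where the sum is over junctions.

A \emph{stimulus} is a finite set $A$ of cells held at $v=1$. All other cells start at $v=0$. By the comparison principle, the voltages increase with time to a limit $v_\infty$. This limit is the smallest equilibrium with values in $[0,1]$ that equals $1$ on $A$, and it increases with $A$. It satisfies
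\begin{equation}\label{eq:super}
F(v_\infty)+g\Delta v_\infty\le0
\end{equation}
at every cell, with equality outside $A$. It follows that $v_\infty>0$ at every cell connected to $A$. Also,
\begin{equation}\label{eq:conn}
\text{every connected component of }\{v_\infty>v_T\}\text{ meets }A.
\end{equation}
Indeed, the cells bordering a component stay at or below $v_T$ for all time. If the component missed $A$, comparison with the constant $v_T$ would give $v_\infty\le v_T$ on it.

\begin{definition}
A cell \emph{fires} if $v_\infty\ge1/2$ there. There is \emph{persistent propagation} if some stimulus makes infinitely many cells fire. There is \emph{block} if $\{v_\infty>v_T\}$ is finite for every stimulus, however large.
\end{definition}

\subsection{Firing one cell at a time}

Let $J_k$ be the set of $g>0$ for which there is a $\theta\in[1/2,1]$ with
\begin{equation}\label{eq:J}
F(v)+g(\theta-v)-gkv>0\qquad\text{for }0\le v\le\theta .
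\end{equation}
This is a form of the propagation condition of \cite{MKB}. The set $J_k$ is open, and taking $v=\theta$ shows that it lies below $1/(4k)$. Part (a) of the next proposition is the classical failure at weak coupling \cite{Keener}.

\begin{proposition}\label{prop:first}
{\rm(a)} If $g\le v_T^2/(8(k+1))$, there is block. {\rm(b)} If $g\in J_k$, every cell connected to the stimulus fires.
\end{proposition}

\begin{proof}
(a) By \eqref{eq:F}, the function equal to $1$ on $A$ and $v_T/2$ elsewhere is a supersolution. (b) Suppose that a cell with $v_\infty=v<\theta$ had a neighbor with $v_\infty\ge\theta$. At that cell, the left side of \eqref{eq:super} would be at least the left side of \eqref{eq:J}, which is positive.
\end{proof}

Here are three cases in which $J_k$ is not empty. Since $F$ decreases with $v_T$ on $[0,1]$, the first two need only be checked at the largest $v_T$.
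\begin{itemize}
\item If $v_T\le0.15$, then $0.02\in J_3$. Take $\theta=0.8$. The left side of \eqref{eq:J} is at least $0.9v^2-0.23v+0.016>0$ on $[0,0.25]$, and $F(v)\ge0.075v$ on $[0.25,0.8]$. The value $0.15$ is the one used in the figures of \cite{MKB}.
\item If $v_T\le0.1$, then $0.01\in J_5$. Take $\theta=0.8$. The left side is at least $0.9v^2-0.16v+0.008>0$ on $[0,0.2]$, and $F(v)\ge0.08v$ on $[0.2,0.8]$.
\item Let $D=k+1$. If $v_T\le1/(4D)$, then $J_k$ contains $(v_T^2,\,1/(8D^2)]$. Take $\theta=1/2$. Use $F\ge-v_T^2/4$ on $[0,v_T]$, $F>0$ on $(v_T,1/(2D)]$, and $F(v)\ge v/(8D)$ on $[1/(2D),1/2]$.
\end{itemize}

A cell with $j$ neighbors held at rest is excitable, in the sense of \cite{MKB}, only if $gj<\max_{v>0}F(v)/v=(1-v_T)^2/4$. So for $g\ge1/4$ no coupled cell is excitable, and we have to consider groups of cells.

\subsection{A large group fed by thin strands does not fire}

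\begin{definition}
A \emph{trap} consists of a sink and one or two disjoint leads.
\begin{itemize}
\item The \emph{sink} is a finite connected network $B$ of diameter at most $r$. Trees of any size may hang from its cells.
\item A \emph{lead} is a path of $\ell$ junctions that starts at a \emph{terminal} and meets $B$ only in its last cell. Finite trees may hang from its interior cells. The interior cells of the leads and these trees comprise at most $V$ cells in all.
\end{itemize}
Only the terminals may be stimulated or have further junctions.
\end{definition}

\begin{lemma}\label{lem:trap}
In a trap, $v_\infty\le v_T/2$ on the sink and on the trees hanging from it, provided that
\begin{equation}\label{eq:trap}
\Bigl(\frac{2g}{\ell}+V\Bigr)\Bigl(\frac rg+\frac1{\gamma|B|}\Bigr)\le\frac{v_T}2 .
\end{equation}
\end{lemma}

\begin{proof}
On the finite network formed by the sink and the leads, solve the linear problem
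\[
u=1\ \text{at the terminals},\qquad g\Delta u=\gamma u\ \text{on }B,\qquad g\Delta u=-1\ \text{elsewhere}.
\]
The maximum principle gives $u\ge0$. Along a lead, the current toward $B$ increases from one junction to the next by the number of cells passed, counting hanging trees. The $\ell$ currents add up to at most $g$, so the first is at most $g/\ell$. Hence the leads that carry current into $B$ deliver at most $I=2g/\ell+V$ together.

Summing the equation over $B$ gives $\min_Bu\le I/(\gamma|B|)$. If $xy$ is a junction in $B$ with $u(x)>u(y)$, summing over $\{z\in B:u(z)\ge u(x)\}$ gives $g(u(x)-u(y))\le I$. So $u\le v_T/2$ on $B$, by \eqref{eq:trap}. Extend $u$ as a constant to each tree hanging from $B$. By \eqref{eq:F}, $F(u)+g\Delta u\le0$ except at the terminals, where $u=1$. Comparison gives $v_\infty\le u$.
\end{proof}

\subsection{A large group with a small load fires}

The next lemma says that voltages within a lightly loaded group are comparable, and that they cannot all be intermediate. Its proof is the logarithmic estimate of Moser \cite{Moser}, in the form of the discrete Picone identity.

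\begin{lemma}\label{lem:relay}
Let $S$ be a connected subnetwork of diameter at most $r$ that is connected to the stimulus. Let $\varphi$ be finitely supported and equal to $1$ on $S$, and put $E=g\,\cE(\varphi)+v_T\sum_x\varphi(x)^2$. Then
\[
\max_Sv_\infty\le e^{\sqrt{rE/g}}\,\min_Sv_\infty\qquad\text{and}\qquad\sum_Sv_\infty(1-v_\infty)\le E .
\]
\end{lemma}

\begin{proof}
We work in the component of the network containing $S$, where $v=v_\infty$ is positive. Multiply \eqref{eq:super} by $\varphi^2/v$ and sum by parts, using
\[
(v_x-v_y)\Bigl(\frac{\varphi_x^2}{v_x}-\frac{\varphi_y^2}{v_y}\Bigr)=(\varphi_x-\varphi_y)^2-v_xv_y\Bigl(\frac{\varphi_x}{v_x}-\frac{\varphi_y}{v_y}\Bigr)^2 .
\]
We have $F(v)/v\ge v(1-v)-v_T$ and $(v_x-v_y)^2/(v_xv_y)\ge(\log v_x-\log v_y)^2$. Dropping nonnegative terms outside $S$, we obtain
\[
\sum_Sv(1-v)+g\sum_{xy\text{ in }S}(\log v_x-\log v_y)^2\le E .
\]
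This contains the second claim. The first follows by Cauchy--Schwarz along a path in $S$.
\end{proof}

\section{Propagation through a random lattice}

\subsection{Model}

The cells are the points of $\ZZ^d$, $d\ge2$, so $k=2d-1$. Each nearest-neighbor junction is present independently with probability $p$. There is a critical value $p_c\in(0,1)$. For $p<p_c$ all clusters are almost surely finite, and for $p>p_c$ there is almost surely a unique infinite cluster $\cC_\infty$; see \cite{LP}. We write $B_j(z)$ for the $\ell^1$-ball of radius $j$ about $z$, and $\partial B_j(z)$ for the set of points at distance exactly $j$. The junctions of a ball are those with both ends in it.

\subsection{Strong junctions block propagation near the percolation threshold}

For large $g$, traps occur with positive density. We show that they destroy percolation when $p$ is close to $p_c$. The method is that of Aizenman and Grimmett \cite{AG}. Its local modification step needs care \cite{BBR}, so we give the whole argument.

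\begin{proposition}\label{prop:latblock}
There is a $g_1=g_1(v_T)\ge1$ with the following property. For every $G\ge g_1$ there is a $\delta>0$ such that block occurs almost surely whenever $g_1\le g\le G$ and $p<p_c+\delta$.
\end{proposition}

\begin{proof}
\emph{Step 1: traps.} Let $\rho=\lceil g^{1/3}\rceil$, $\ell=\lceil g^{1/2}\rceil$ and $R=\rho+\ell$. Call $z$ a \emph{center} if the junctions present in $B_R(z)$ are exactly those of $B_\rho(z)$ and those of two vertex-disjoint paths of length $\ell$ from $\partial B_R(z)$ to $\partial B_\rho(z)$. If $B_R(z)$ misses the stimulus, this is a trap with $r=2\rho$, $V=2\ell$ and $|B|\ge\rho^2$. The left side of \eqref{eq:trap} is $O(g^{-1/6})$, so \eqref{eq:trap} holds for $g\ge g_1(v_T)$. Only finitely many pairs $(\rho,\ell)$ arise for $g\le G$, so we may fix one.

Any two distinct points of $\partial B_R(z)$ can serve as terminals. To see this, note that two distinct points at distance $j\ge2$ from $z$ have distinct neighbors at distance $j-1$. A point off the coordinate axes through $z$ has at least two such neighbors, and distinct points on these axes have different ones. Repeating this step produces the two paths.

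Suppose that $\{v_\infty>v_T\}$ is infinite for some stimulus. By \eqref{eq:conn}, it contains an infinite self-avoiding path. By Lemma \ref{lem:trap}, this path meets only finitely many sinks $B_\rho(z)$. It therefore suffices to show that no infinite cluster remains when the junctions of all sinks are deleted.

\emph{Step 2: a differential inequality.} Let $I_0=[p_c/2,(1+p_c)/2]$, and fix $p^*\in I_0$ and a large $n$. Call a junction \emph{inner} if it has an endpoint $z$ with $R<|z|_1\le n-R$. Let inner junctions be present with probability $p\in I_0$, and all others with probability $p^*$. Independently \emph{mark} each cell with probability $s$. Determine the centers, and then delete the junctions in the sinks of the marked centers. Let $\Omega_n$ be the event that the resulting thinned network connects $0$ to the complement of $B_n(0)$, and let $\Theta_n(p,s)$ be its probability.

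A junction or mark is \emph{pivotal} if changing its state changes whether $\Omega_n$ occurs. The event depends on finitely many variables and is decreasing in the marks. Hence
\[
\frac{\partial\Theta_n}{\partial p}\le\sum_{e\text{ inner}}\PP(e\text{ is pivotal}),\qquad-\frac{\partial\Theta_n}{\partial s}=\sum_z\PP(\text{the mark at }z\text{ is pivotal}).
\]
Suppose that an inner junction $e$, with endpoint $z$ as above, is pivotal. We will make a mark in $B_{2R}(z)$ pivotal by changing only the marks in $B_{2R}(z)$ and the junctions of $B_R(z)$.

Erase the marks in $B_{2R}(z)$ one at a time. If an erasure changes the occurrence of $\Omega_n$, for either state of $e$, we are done. Otherwise $e$ is still pivotal at the end. Changing junctions of $B_R(z)$ now changes the thinned network in those junctions only. Thus $\Omega_n$ occurs with $e$ present, and fails when all junctions of $B_R(z)$ are absent. With $e$ present, take a path realizing $\Omega_n$, and let $x$ and $y$ be its first and last cells in $B_R(z)$. They lie on $\partial B_R(z)$. They are distinct, since otherwise $\Omega_n$ would occur without the junctions of the ball.

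Rewire $B_R(z)$ so that $z$ is a center with terminals $x$ and $y$. If $z$ is unmarked, $\Omega_n$ occurs. If $z$ is marked, only two dead ends remain in the ball, and $\Omega_n$ fails. So the mark at $z$ is pivotal.

We changed a bounded number of variables. For $s\in[1/4,3/4]$, all their states have probabilities bounded away from $0$. So there is a $K$, depending only on $d$ and $R$, with
\begin{equation}\label{eq:AG}
\frac{\partial\Theta_n}{\partial p}\le-K\,\frac{\partial\Theta_n}{\partial s}\qquad\text{for }p,p^*\in I_0,\ \ \tfrac14\le s\le\tfrac34 .
\end{equation}

\emph{Step 3: integration.} Let $\delta=\frac12\min(1/K,\,p_c,\,1-p_c)$ and $p_c\le p^*<p_c+\delta$. By \eqref{eq:AG}, $\Theta_n$ does not increase along the segment from $(p^*-\delta,\frac14)$ to $(p^*,\frac34)$. Hence
\[
\Theta_n(p^*,1)\le\Theta_n(p^*,\tfrac34)\le\Theta_n(p^*-\delta,\tfrac14)\le\Theta_n(p^*-\delta,0).
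\]
The last term is at most the probability that ordinary percolation with parameter $p^*-\delta<p_c$ joins $\partial B_{R+1}(0)$ to $\partial B_{n-R}(0)$. This tends to $0$ as $n\to\infty$. By translation invariance, the fully thinned network with parameter $p^*$ has no infinite cluster. For $p^*<p_c$ there is none to begin with.
\end{proof}

\subsection{Still stronger junctions restore propagation}

For fixed $p>p_c$ and very large $g$, the front averages over the disorder. We use four known results. Let $X_t$ be the random walk with generator $\Delta$, which crosses each junction at rate $1$.
\begin{itemize}
\item[(I)] For almost every network with $0\in\cC_\infty$, the process $X_{gt}/\sqrt g$ started at $0$ converges in law, as $g\to\infty$, to a Brownian motion $W_t$ with generator $\kappa\nabla^2$. The constant $\kappa>0$ is deterministic \cite[Theorem 1.1]{ABDH}.
\item[(II)] There is a deterministic $C_0$ such that, for almost every network with $0\in\cC_\infty$, $\sup_yP_0(X_t=y)\le C_0t^{-d/2}$ for all large $t$ \cite[Theorem 1.2]{MR}.
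\item[(III)] Since $v_T<1/2$, a solution of $U_t=\kappa\nabla^2U+F(U)$ in $\mathbb R^d$ with values in $[0,1]$ tends to $1$ locally uniformly if initially $U\ge1/2$ on a sufficiently large cube \cite[Section 6]{AW}.
\item[(IV)] Let sites of $\ZZ^d$ be declared good at random, with a fixed finite range of dependence. If every site is good with probability sufficiently close to $1$, the good sites dominate a supercritical independent percolation \cite{LSS}. In particular, they almost surely contain an infinite cluster.
\end{itemize}
Traps exist at every large $g$, so we cannot expect every cell of $\cC_\infty$ to fire. We show instead that the property that \emph{most} cells in a box fire passes from box to box.

\begin{proposition}\label{prop:latprop}
For every $p>p_c$ there is a $g_2=g_2(p,d,v_T)$ such that, for each $g\ge g_2$, there is almost surely persistent propagation.
\end{proposition}

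\begin{proof}
\emph{Step 1: boxes.} By (III), we can choose $R$, $T$, and a solution $U$ with the following properties. The function $U(\cdot,0)$ is $1$-Lipschitz, takes values in $[0,1/2]$, and vanishes outside $(-R,R)^d$. Furthermore, $U(\cdot,T)\ge0.9$ on $[-3R,3R]^d$. Choose $M\ge1$ and $\eta>0$ with
\[
\PP\Bigl(\sup_{t\le T}|W_t|_\infty\ge M\Bigr)<\frac{e^{-T}}{10},\qquad C_0T^{-d/2}\eta\le\frac{e^{-T}}{10},\qquad\eta<(2R)^d\,\PP(0\in\cC_\infty).
\]
None of these choices depends on $g$. For $z\in\ZZ^d$, let $Q_z$ and $\Lambda_z$ be the sets of cells in
\[
\sqrt g\,\bigl(2Rz+[-R,R)^d\bigr)\qquad\text{and}\qquad\sqrt g\,\bigl(2Rz+[-3R-M,3R+M]^d\bigr),
\]
respectively. Let $\cC_g\supset\cC_\infty$ be the set of cells connected to a cell at $\ell^\infty$-distance greater than $\sqrt g$.

A voltage profile \emph{lights} $z$ if at most $\eta g^{d/2}$ cells of $Q_z\cap\cC_g$ have voltage below $1/2$. Call $z$ \emph{good} if the following two conditions hold.
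\begin{itemize}
\item $|Q_z\cap\cC_g|>\eta g^{d/2}$.
\item Every $v:\ZZ^d\times[0,T]\to[0,1]$ that satisfies $dv/dt\ge F(v)+g\Delta v$ in $\Lambda_z$, and lights $z$ at time $0$, lights all neighbors of $z$ at time $T$.
\end{itemize}
Goodness depends only on the junctions touching $\Lambda_z$. Its range of dependence is therefore bounded uniformly in $g\ge1$.

If $z$ lies in an infinite cluster of good sites, the stimulus $Q_z$ lights every site of that cluster at some time. Each of the corresponding boxes then contains a firing cell. By (IV), it remains to prove that $\PP(z\text{ is good})\to1$ as $g\to\infty$, uniformly in $z$.

\emph{Step 2: a reference solution.} Put $u(x,t)=U(x/\sqrt g-2Rz,t)$. Let $\tilde v$ solve \eqref{eq:model} on the whole network, with $\tilde v(\cdot,0)=u(\cdot,0)$ and no cell held fixed. Write $\mathsf P_t=e^{tg\Delta}$. For $x\in\cC_\infty$, let
\[
a(x,t)=\sup_f\Bigl|E_xf\Bigl(\frac{X_{gt}-x}{\sqrt g}\Bigr)-\EE f(W_t)\Bigr|,\qquad b(x,t)=a(x,t)+\int_0^ta(x,s)\,ds,
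\]
and set $a=b=0$ off $\cC_\infty$. Here $E_x$ averages over the walk only, and $f$ ranges over functions with $|f|\le1$ and Lipschitz constant at most $e^T$. The field $b$ is stationary in $x$. By (I) and bounded convergence, $\EE\,b(0,t)\to0$ as $g\to\infty$.

All translates of $U(\cdot,0)$ and of $F(U(\cdot,s))$, $s\le T$, are admissible choices of $f$. Subtracting the Duhamel formulas for $\tilde v$ and $U$, we see that $w=|\tilde v-u|$ satisfies $w(t)\le b(t)+\int_0^t\mathsf P_{t-s}w(s)\,ds$ on $\cC_\infty$. Iteration gives
\[
w(T)\le b(T)+\int_0^Te^{T-s}\,\mathsf P_{T-s}b(s)\,ds .
\]
By stationarity and the symmetry of $\mathsf P_t$,
\[
\EE\sum_y\mathsf P_t(x,y)b(y,s)=\EE\sum_y\mathsf P_t(x-y,0)b(0,s)=\EE\,b(0,s).
\]
Therefore, uniformly in $x$ and $z$,
\begin{equation}\label{eq:hom}
\EE\bigl[\,|\tilde v(x,T)-u(x,T)|\,;\ x\in\cC_\infty\bigr]\to0 .
\end{equation}

\emph{Step 3: the exceptional cells do not accumulate.} Let $x$ lie in $Q_{z'}$ for a neighbor $z'$ of $z$. Call $x$ \emph{regular} if $x\in\cC_\infty$ and
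\[
\tilde v(x,T)\ge0.8,\qquad\sup_y\mathsf P_T(x,y)\le C_0(gT)^{-d/2},\qquad P_x(\tau\le gT)\le\frac{e^{-T}}{10},
\]
where $\tau$ is the exit time of $X$ from $\Lambda_z$. By \eqref{eq:hom}, (II) and (I), the probability that $x$ lies in $\cC_\infty$ but is not regular tends to $0$, uniformly. So does $\PP(x\in\cC_g\setminus\cC_\infty)$. By Markov's inequality, with probability tending to $1$, the neighboring boxes contain at most $\eta g^{d/2}$ cells of $\cC_g$ that are not regular. By the ergodic theorem, the first condition for goodness also holds with probability tending to $1$.

Now let $v$ be as in the second condition. Since $|F'|\le1$, comparison with the linear equation $dw/dt=g\Delta w+w$ in $\Lambda_z$ gives
\[
\tilde v(x,T)-v(x,T)\le e^T\Bigl[\mathsf P_T\bigl(\tilde v(0)-v(0)\bigr)^+(x)+P_x(\tau\le gT)\Bigr].
\]
The function $(\tilde v(0)-v(0))^+$ is at most $1$, and it is nonzero at no more than $\eta g^{d/2}$ cells of $\cC_\infty$. At a regular cell, the right side is therefore at most $0.2$, and $v(x,T)\ge0.6$. So $z$ is good with probability tending to $1$.
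\end{proof}

\subsection{The region of persistent propagation}

Let $p_{\rm prop}(g)$ be the infimum of the values of $p$ for which there is almost surely persistent propagation. Propositions \ref{prop:first}, \ref{prop:latblock} and \ref{prop:latprop} together give our first main result.

\begin{theorem}\label{thm:lattice}
Let $d\ge2$ and $0<v_T<1/2$. There is a $g_1\ge1$ such that
\[
p_{\rm prop}(g)=p_c\ \text{ for }g\in J_{2d-1},\qquad p_{\rm prop}(g)>p_c\ \text{ for }g\ge g_1,\qquad\lim_{g\to\infty}p_{\rm prop}(g)=p_c .
\]
Moreover, let $G>g_1$, and let $p>p_c$ be sufficiently close to $p_c$. Then there is a $g_2>G$ such that, for each $g$, almost surely there is
\begin{enumerate}
\item block if $g\le v_T^2/(16d)$,
\item persistent propagation if $g\in J_{2d-1}$,
\item block if $g_1\le g\le G$,
\item persistent propagation if $g\ge g_2$.
\end{enumerate}
The ranges occur in this order. The second is nonempty, for instance, if $d=2$ and $v_T\le0.15$, if $d=3$ and $v_T\le0.1$, or if $v_T\le1/(8d)$.
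\end{theorem}

\section{Propagation through a random tree}

\subsection{Model}

We return to the rooted tree of \cite{MKB}, in which each cell has $k\ge2$ downstream neighbors, or \emph{children}. We keep each junction independently with probability
\[
p=\frac{1+\eps}k,\qquad0<\eps\le k-1 .
\]
Here $p_c=1/k$, and $m=1+\eps$ is the mean number of children joined to a cell. Let $T_x$ be the tree formed by $x$ and the descendants connected to it. Let $Z_n$ be the size of its $n$th generation, and $V_n=Z_0+\dots+Z_n$. The letters $c$ and $C$ denote positive constants that depend only on $k$.

Every stimulus is contained in the set of all cells up to some depth. Holding those cells at $1$ decouples the finitely many trees $T_x$ rooted at that depth. To prove block, it therefore suffices to stimulate the root $o$ alone. To prove propagation, it suffices to show that $T_x$ has a suitable structure with positive probability, since infinitely many of the $T_x$ are independent.

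Let $f(q)=1-(1-pq)^k$, and let $f^n$ be its $n$th iterate. If the subtree at each cell of generation $n$ has a given property with probability $q$, then $f^n(q)$ is the probability that at least one of them has it. We use three estimates, proved in the appendix. The first two are of a standard kind.

\begin{lemma}\label{lem:gw}
{\rm(a)} For $0<q\le1$ and $n\ge1$,
\[
c\min(n,1/\eps)\le\frac1{f^n(q)}-\frac1{m^nq}\le C\min(n,1/\eps).
\]
In particular, $\pi_n=\PP(Z_n>0)$ lies between $c\max(1/n,\eps)$ and $C\max(1/n,\eps)$.

{\rm(b)} For $12\le n\le2/\eps$ and $M\ge1$,
\[
\PP(Z_n>0,\ V_n<n^2/M)\le\frac C{Mn}\qquad\text{and}\qquad\PP(V_n\ge cn^2)\ge\frac cn .
\]

{\rm(c)} There is a $c_0=c_0(k)>0$ such that, almost surely, all but finitely many finite connected sets $U$ with $o\in U\subset T_o$ have the following property. Every finitely supported $w$ with $w=1$ on $U$ satisfies $\cE(w)\ge c_0\eps^3|U|$.
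\end{lemma}

These estimates explain the exponent $3$. For $L\le1/\eps$, a surviving piece of the tree of depth $L$ has about $L^2$ cells, and its conductance to the rest of the network is about $g/L$. Its firing current balances its load when $g\approx L^3$. This is the scaling known for random walk on critical trees \cite{BK}. Alternative routes around an obstacle become available when $L\approx1/\eps$.

\subsection{Block when traps are more frequent than detours}

\begin{proposition}\label{prop:gap}
There are $g_1\ge1$ and $\lambda_1\in(0,v_T)$, depending only on $k$ and $v_T$, such that block occurs almost surely if $g_1\le g\le\lambda_1\eps^{-3}$.
\end{proposition}

\begin{proof}
Let $\ell=\lceil g^{1/3}\rceil$, so that $g\le\ell^3\le8g$. By the choice of $g_1$ and $\lambda_1$, we can make $\ell$ as large, and $\ell\eps$ as small, as we like. Fix a descending path $x_0,\dots,x_{2\ell}$, and condition on its junctions being present. The \emph{side trees} at $x_i$ are the trees $T_y$, where $y\ne x_{i+1}$ is a child joined to $x_i$. We consider two independent events.

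The first is that the side trees at $x_1,\dots,x_{\ell-1}$ have at most $H\ell^2$ cells in all. The expected number of these trees is at most $2\ell$. By Lemma \ref{lem:gw}(a), there is an integer $h=h(k)$ such that $2\ell\,\pi_{h\ell}\le1/4$ whenever $h\ell\eps\le1$. The expected number of cells in their first $h\ell$ generations is then at most $2eh\ell^2$. With $H=8eh$, the first event has probability at least $1/2$.

For the second event, fix $\alpha\in(0,1/2)$ and an integer $N$, and let $n=\lfloor\alpha\ell\rfloor$. The event is that at least $N$ of the cells $x_\ell,\dots,x_{\ell+n-1}$ carry a side tree with $V_n\ge cn^2$. By Lemma \ref{lem:gw}(b), these cells do so independently, each with probability at least $pc/n$. By the Poisson limit, the event has probability at least $2\beta$ for all large $\ell$, where $\beta=\beta(k,N)>0$.

When both events occur, we have a trap with one lead, $x_0,\dots,x_\ell$. Its sink consists of generations $0$ to $2n$ of $T_{x_\ell}$. Here $V=H\ell^2$, $r=4\alpha\ell$ and $|B|\ge Nc\alpha^2\ell^2/4$. The left side of \eqref{eq:trap} is at most
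\[
(2+H)\Bigl(32\alpha+\frac4{\gamma Nc\alpha^2}\Bigr).
\]
Choose $\alpha$, and then $N$, to make this at most $v_T/2$. By Lemma \ref{lem:trap}, $v_\infty\le v_T/2$ on all of $T_{x_\ell}$.

Divide the path from $o$ to a cell at depth $2\ell j$ into $j$ stretches of length $2\ell$. Given that the path is present, each stretch produces such a trap independently, with probability at least $\beta$. The expected number of cells in generation $2\ell j$ of $T_o$ with no such trap above them is at most $(m^{2\ell}(1-\beta))^j$. This tends to $0$ if $2\ell\eps<\beta$. Almost surely, then, $v_\infty\le v_T/2$ beyond some generation.
\end{proof}

\subsection{A second window of propagation}

\begin{proposition}\label{prop:second}
There is a $\lambda_2>0$, depending only on $k$, such that there is almost surely persistent propagation if $\eps\le1/12$ and $2v_T\,\eps^{-3}\le g\le\lambda_2\,\eps^{-3}$.
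\end{proposition}

\begin{proof}
Let $L=\lceil1/\eps\rceil$. Then $2\le m^L\le e^2$ and $v_TL^3\le g\le\lambda_2L^3$.

\emph{Step 1: a chain of groups.} Call a cell $x$ \emph{bad} if $T_x$ has one of these properties:
\begin{itemize}
\item[(i)] more than $M$ cells of generation $3L$ have descendants in generation $4L$;
\item[(ii)] $V_{4L}>ML^2$;
\item[(iii)] for some $y$ in generation $L$, the tree $T_y$ has $Z_L>0$ and $V_L<L^2/M$.
\end{itemize}
The count in (i) has mean $m^{3L}\pi_L\le C/L$, and $\EE V_{4L}\le CL$. Markov's inequality and Lemma \ref{lem:gw}(b) give $\PP(x\text{ is bad})\le C/(ML)$.

By Lemma \ref{lem:gw}(a), $1/f^L(q)\le1/(2q)+C_1L$ for some $C_1=C_1(k)\ge1$. For $q=1/(6C_1L)$, this gives $f^L(q)\ge3q/2$. Fix $M=M(k)$ so that $\PP(x\text{ is bad})\le q/2$.

Let $q_n$ be the probability that there is a chain $x=x_0,x_1,\dots,x_n$ in which, for each $j<n$, the cell $x_j$ is not bad and $x_{j+1}$ lies in generation $L$ of $T_{x_j}$. Then $q_0=1$ and
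\[
q_{n+1}\ge f^L(q_n)-\PP(x\text{ is bad}).
\]
This inequality needs no independence between the badness of $x$ and that of its descendants. (For similar recursions, see \cite[Chapter 5]{LP}.) By induction, $q_n\ge q$ for all $n$. By K\"onig's lemma, an infinite chain starts at $x$ with probability at least $q$. So almost surely one exists somewhere in the network.

\emph{Step 2: each group has a small load.} For $j\ge1$, let $S_j$ consist of generations $0$ to $L$ of $T_{x_j}$. It has diameter at most $2L$ and contains $x_j$ and $x_{j+1}$. Since (iii) fails at $x_{j-1}$, we have $|S_j|\ge L^2/M$.

Count generations from $x_{j-1}$. For a cell $z$ in generations $0$ to $4L$ of $T_{x_{j-1}}$, let $i(z)$ be the generation of the last cell on the path from $x_{j-1}$ to $z$ whose subtree reaches generation $4L$. Let $\psi$ be piecewise linear, with $\psi(0)=0$, $\psi=1$ on $[L,2L]$, and $\psi=0$ on $[3L,\infty)$. Put $\varphi(z)=\psi(i(z))$ at these cells, and $\varphi=0$ at all others.

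The subtree of $x_j$ is infinite, so $\varphi=1$ on $S_j$. The function $\varphi$ can change only across junctions that lead to generation $4L$. Since (i) fails, it changes across at most $2LM$ junctions, each time by $1/L$. Since (ii) fails, $\sum\varphi^2\le ML^2$. Lemma \ref{lem:relay} therefore applies to $S_j$ with
\[
E\le\frac{2Mg}L+v_TML^2\le\frac{3Mg}L\le3M\lambda_2L^2 .
\]
In particular, the values of $v_\infty$ on $S_j$ differ by a factor of at most $e^h$, where $h=\sqrt{6M}$.

\emph{Step 3: relay.} Stimulate $x_1$, which lies in $S_1$. Suppose that some cell of $S_j$ fires. Since $S_j$ and $S_{j+1}$ share a cell, $v_\infty\ge e^{-2h}/2$ on $S_{j+1}$. If no cell of $S_{j+1}$ fired, Lemma \ref{lem:relay} would give
\[
\frac{L^2}M\cdot\frac{e^{-2h}}4\le\sum_{S_{j+1}}v_\infty(1-v_\infty)\le3M\lambda_2L^2 .
\]
This is false for $\lambda_2=e^{-2h}/(13M^2)$. So every $S_j$ contains a firing cell.
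\end{proof}

\subsection{Block when the whole tree acts as a sink}

\begin{proposition}\label{prop:strong}
Let $\lambda_3=2/(c_0v_T)$. If $g\ge\lambda_3\eps^{-3}$, block occurs almost surely.
\end{proposition}

\begin{proof}
Let $v_j$ be the limiting voltage in $T_o$ when $o$ is held at $1$ and all generations from the $j$th on are held at $0$. The $v_j$ increase to an equilibrium that is at most $v_\infty$, and hence equals $v_\infty$. As in \eqref{eq:conn}, the finite set $U_j=\{v_j>v_T\}$ is connected and contains $o$.

Let $w=\min(v_j/v_T,1)$. Multiply the equilibrium equation by $w$ and sum over the cells other than $o$. Since $F\le1$ on $U_j$ and $F\le0$ elsewhere,
\[
gv_T\,\cE(w)\le g\sum_{xy}\bigl(w(x)-w(y)\bigr)\bigl(v_j(x)-v_j(y)\bigr)=\sum_{x\ne o}wF(v_j)-g\Delta v_j(o)\le|U_j|+gk .
\]
Unless $U_j$ is one of the finitely many exceptions in Lemma \ref{lem:gw}(c), the left side is at least $2|U_j|$, and so $|U_j|\le gk$. The increasing sets $U_j$ thus have bounded size. Their union $\{v_\infty>v_T\}$ is finite.
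\end{proof}

\subsection{The region of persistent propagation}

Propositions \ref{prop:first}, \ref{prop:gap}, \ref{prop:second} and \ref{prop:strong} give our second main result.

\begin{theorem}\label{thm:tree}
Let $k\ge2$, $0<v_T<1/2$ and $p=(1+\eps)/k$ with $0<\eps\le k-1$. There are positive constants $g_1,\lambda_1,\lambda_3$, depending only on $k$ and $v_T$, and $\lambda_2$, depending only on $k$, such that for each $g$, almost surely there is
\begin{enumerate}
\item block if $g\le v_T^2/(8(k+1))$,
\item persistent propagation if $g\in J_k$,
\item block if $g_1\le g\le\lambda_1\eps^{-3}$,
\item persistent propagation if $2v_T\,\eps^{-3}\le g\le\lambda_2\,\eps^{-3}$ and $\eps\le1/12$,
\item block if $g\ge\lambda_3\eps^{-3}$.
\end{enumerate}
If $v_T<\min\bigl(\lambda_2/2,\ 1/(4(k+1))\bigr)$ and $\eps$ is sufficiently small, all five ranges are nonempty and occur in this order.
\end{theorem}

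We can also read the theorem with $g$ fixed and large. The intact tree then blocks. For small $v_T$, deleting junctions at random restores propagation when $p-p_c$ lies in a suitable range of order $g^{-1/3}$. At no other order of $p-p_c$ is propagation possible.

\section{Discussion}

We showed that the conductances allowing propagation through a random network need not form a single range. In the first window, every cell can fire each of its neighbors, and only the largest number of neighbors enters the condition. This supports the suggestion in \cite{MKB} for that window. At larger conductances, a group of cells acts as one load, even though none of its cells has many neighbors. Near the percolation threshold there are too few routes around such groups. At still larger conductances, the groups that relay the signal are big enough to contain alternative routes, and propagation returns. On a tree, exponential branching eventually drains the signal. On a lattice it does not.

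The second window is semi-active in the sense that no coupled cell is excitable with its neighbors at rest. It is separated from the first window by a range of complete block, and an analysis that holds the downstream neighbors of each cell at rest cannot detect it. The model also makes a prediction about experiments of the kind in \cite{Rohr}. Tissue in range 3 of Theorem \ref{thm:lattice} can be made to conduct by strengthening its junctions and, when range 2 is nonempty, also by weakening them.

Our results have limits. We do not determine what happens between the stated ranges, so there could be more than two windows. On the tree, the second window is proved only for thresholds below a small constant that we have not computed. On the lattice, the proof gives a very small $\delta$ and no rate for $g_2$. The tree suggests that $g_2$ should be comparable to the time a random walk needs to cross one correlation length, but we have not proved this.

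Like the analysis in \cite{MKB}, ours concerns the initiation of spikes. All statements about block remain true if an outward current $-w_x(t)v$ with bounded $w_x(t)\ge0$ is added, since the voltage is then a subsolution of \eqref{eq:model}. Whether the second window persists for pulses with recovery, and how it relates to the re-entry seen in \cite{AB,MB}, remains open.

\begin{thebibliography}{99}\small
\bibitem{AG} M. Aizenman and G. Grimmett, \emph{Strict monotonicity for critical points in percolation and ferromagnetic models}, J. Stat. Phys., 63 (1991), pp. 817--835.
\bibitem{AB} S. Alonso and M. B\"ar, \emph{Reentry near the percolation threshold in a heterogeneous discrete model for cardiac tissue}, Phys. Rev. Lett., 110 (2013), 158101.
\bibitem{AKB} S. Alonso, R. Kapral, and M. B\"ar, \emph{Effective medium theory for reaction rates and diffusion coefficients of heterogeneous systems}, Phys. Rev. Lett., 102 (2009), 238302.
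\bibitem{ABDH} S. Andres, M. T. Barlow, J.-D. Deuschel, and B. M. Hambly, \emph{Invariance principle for the random conductance model}, Probab. Theory Related Fields, 156 (2013), pp. 535--580.
\bibitem{AW} D. G. Aronson and H. F. Weinberger, \emph{Multidimensional nonlinear diffusion arising in population genetics}, Adv. Math., 30 (1978), pp. 33--76.
\bibitem{BBR} P. Balister, B. Bollob\'as, and O. Riordan, \emph{Essential enhancements revisited}, arXiv:1402.0834.
\bibitem{BK} M. T. Barlow and T. Kumagai, \emph{Random walk on the incipient infinite cluster on trees}, Illinois J. Math., 50 (2006), pp. 33--65.
\bibitem{BBC} H. Berestycki, J. Bouhours, and G. Chapuisat, \emph{Front blocking and propagation in cylinders with varying cross section}, Calc. Var. Partial Differential Equations, 55 (2016), 44.
\bibitem{CP} D. Chen and Y. Peres, \emph{Anchored expansion, percolation and speed}, Ann. Probab., 32 (2004), pp. 2978--2995.
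\bibitem{DR} R. Ducasse and L. Rossi, \emph{Blocking and invasion for reaction-diffusion equations in periodic media}, arXiv:1711.07389.
\bibitem{FK} V. G. Fast and A. G. Kl\'eber, \emph{Block of impulse propagation at an abrupt tissue expansion: evaluation of the critical strand diameter in 2- and 3-dimensional computer models}, Cardiovasc. Res., 30 (1995), pp. 449--459.
\bibitem{HJ} H. J. Hupkes and M. Juki\'c, \emph{Propagation reversal on trees in the large diffusion regime}, arXiv:2401.12899.
\bibitem{HJSS} H. J. Hupkes, M. Juki\'c, P. Stehl\'{\i}k, and V. \v{S}v\'{\i}gler, \emph{Propagation reversal for bistable differential equations on trees}, arXiv:2206.05029.
\bibitem{HSSY} H. J. Hupkes, P. Stehl\'{\i}k, V. \v{S}v\'{\i}gler, and J. Yu, \emph{Propagation failure for bistable differential equations on periodic trees}, arXiv:2611.34357.
\bibitem{Keener} J. P. Keener, \emph{Propagation and its failure in coupled systems of discrete excitable cells}, SIAM J. Appl. Math., 47 (1987), pp. 556--572.
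\bibitem{KKM} N. E. Kouvaris, H. Kori, and A. S. Mikhailov, \emph{Traveling and pinned fronts in bistable reaction-diffusion systems on networks}, arXiv:1206.4447.
\bibitem{LR} T. J. Lewis and J. Rinzel, \emph{Self-organized synchronous oscillations in a network of excitable cells coupled by gap junctions}, Network: Comput. Neural Syst., 11 (2000), pp. 299--320.
\bibitem{LSS} T. M. Liggett, R. H. Schonmann, and A. M. Stacey, \emph{Domination by product measures}, Ann. Probab., 25 (1997), pp. 71--95.
\bibitem{LP} R. Lyons and Y. Peres, \emph{Probability on Trees and Networks}, Cambridge University Press, 2016.
\bibitem{MJ} H. Matano and S. Jimbo, \emph{Front propagation on a general metric graph}, arXiv:2505.24418.
\bibitem{MR} P. Mathieu and E. Remy, \emph{Isoperimetry and heat kernel decay on percolation clusters}, Ann. Probab., 32 (2004), pp. 100--128.
\bibitem{Moser} J. Moser, \emph{On Harnack's theorem for elliptic differential equations}, Comm. Pure Appl. Math., 14 (1961), pp. 577--591.
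\bibitem{MB} E. Munro and C. B\"orgers, \emph{Mechanisms of very fast oscillations in networks of axons coupled by gap junctions}, J. Comput. Neurosci., 28 (2010), pp. 539--555.
\bibitem{MKB} E. Munro Krull and C. B\"orgers, \emph{Why strengthening gap junctions may hinder action potential propagation}, arXiv:2205.12185.
\bibitem{Rohr} S. Rohr, J. P. Kucera, V. G. Fast, and A. G. Kl\'eber, \emph{Paradoxical improvement of impulse conduction in cardiac tissue by partial cellular uncoupling}, Science, 275 (1997), pp. 841--844.
\bibitem{Traub} R. D. Traub, D. Schmitz, J. G. R. Jefferys, and A. Draguhn, \emph{High-frequency population oscillations are predicted to occur in hippocampal pyramidal neuronal networks interconnected by axoaxonal gap junctions}, Neuroscience, 92 (1999), pp. 407--426.
\end{thebibliography}

\section*{Appendix. Proof of Lemma \ref{lem:gw}}

\textbf{(a)} We have $pq\le f(q)\le mq$. If $N$ is binomial with parameters $k$ and $pq$, then $mq-f(q)=\EE(N-1)^+$, which lies between $(pq)^2$ and $\binom k2(pq)^2$. So $1/f(q)-1/(mq)$ lies between two positive constants. Iterating, we find that $1/f^n(q)-1/(m^nq)$ is comparable to $\sum_{j<n}m^{-j}$, and hence to $\min(n,1/\eps)$. Finally, $\pi_n=f^n(1)$.

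\medskip\noindent
\textbf{(b)} The interval $[n/3,2n/3]$ contains at least $n/4$ integers. If $Z_n>0$ and $V_n<n^2/M$, then $1\le Z_j\le4n/M$ for one of these integers $j$. Such a $j$ exists with probability at most $\pi_{\lceil n/3\rceil}$. Given the tree up to the first such $j$, it survives to generation $n$ with probability at most $(4n/M)\pi_{\lceil n/3\rceil}$. By (a), the product is at most $C/(Mn)$. The second claim follows by subtracting this from $\pi_n\ge c/n$, with $M$ a large constant.

\medskip\noindent
\textbf{(c)} This is a near-critical version, for conductance, of the anchored expansion of Galton--Watson trees \cite{CP}. There is nothing to prove if $T_o$ is finite, so we condition on its being infinite. By (a), this event has probability $\pi\ge c\eps$, and $1-\pi=(1-p\pi)^k$.

\emph{Segments.} We use the standard decomposition into a backbone and finite trees \cite[Chapter 5]{LP}. The \emph{backbone} consists of the cells with infinite subtrees. A backbone cell has exactly one backbone child with probability $\mu=kp(1-p\pi)^{k-1}$. It has at least two with probability
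\[
\sigma=1-\mu\ge(p\pi)^2/\pi\ge c\eps .
\]
Each backbone cell carries at most $k$ finite trees. These are independent Galton--Watson trees, with binomial offspring of mean $\mu$.

Cut the backbone just below every cell with two or more backbone children. This divides it into paths, which we call \emph{segments}. Let $\ell_e$ be the number of backbone cells in segment $e$, and let $M_e$ be its number of cells when the finite trees are included. Label the segments by words in $\{1,\dots,k\}$, so that the segments directly below $e$ are $e1,e2,\dots$. The segments $e1$ and $e2$ always exist. After assigning independent copies to the unused words, we may regard the pairs $(\ell_e,M_e)$ as independent and identically distributed over all words.

\emph{Exponential moments.} The length $\ell_e$ is geometric, so
\[
\EE\,e^{\sigma\ell_e/4}=\frac{\sigma}{e^{-\sigma/4}-\mu}\le\frac43\le2 .
\]
Let $u=\sigma/(8k)$ and $s=\sigma^2/(16k)$. The offspring generating function $\chi$ of the finite trees satisfies
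\[
e^s\chi(1+u)\le e^{s+\mu u}\le e^{u-u^2/2}\le1+u .
\]
By induction on the number of generations, the size $Y$ of a finite tree satisfies $\EE\,e^{sY}\le1+u$. Since $e^s(1+u)^k\le e^{\sigma/4}$, it follows that $\EE\,e^{sM_e}\le\EE\,e^{\sigma\ell_e/4}\le2$.

\emph{A union bound.} Let $\mathcal W$ be a set of $n$ words that is closed under taking prefixes. There are at most $2^{kn}$ such sets. Call $e\in\mathcal W$ an \emph{exit} if $e1$ or $e2$ is not in $\mathcal W$, and let $e'$ be the first of these two words that is missing. At most $(n-1)/2$ words have two children in $\mathcal W$, so there are at least $n/2$ exits. For each exit, put
\[
R_e=\ell_e+\sum_{j\ge0}4^{-j}\sum_{\omega\in\{1,2\}^j}\ell_{e'\omega}.
\]
The sum of the $R_e$ is a weighted sum of distinct lengths. Each weight is at most $1$, and the weights add up to at most $3n$. By independence and Jensen's inequality, $\EE\exp(\frac\sigma4\sum R_e)\le8^n$. Likewise, $\EE\exp(s\sum_{\mathcal W}M_e)\le2^n$. Let $H=k+4$. By Markov's inequality and the Borel--Cantelli lemma, almost surely all but finitely many sets $\mathcal W$ satisfy
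\begin{equation}\tag{A.1}\label{eq:A}
\sum_{\text{exits}}R_e\le\frac{4Hn}\sigma,\qquad\sum_{e\in\mathcal W}M_e\le\frac{16kHn}{\sigma^2}.
\end{equation}

\emph{Conclusion.} Given $U$, let $\mathcal W$ be the set of segments whose first cell lies in $U$. Then $|U|\le\sum_{\mathcal W}M_e$. Each $\mathcal W$ arises from only finitely many $U$, so we may assume \eqref{eq:A}.

For each exit $e$, send a unit current from the first cell of $e$, along $e$, and into $e'$. At the end of $e'$ and of every later segment, split the current equally between the first two segments below. The sum of the squares of these currents is at most $R_e$, and different exits use disjoint sets of junctions.

Let $w$ be finitely supported, with $w=1$ on $U$. For each exit, the sum over its junctions of the current times the drop in $w$ equals $1$. By Cauchy--Schwarz, these junctions contribute at least $1/R_e$ to $\cE(w)$. Hence
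\[
\cE(w)\ge\sum_{\text{exits}}\frac1{R_e}\ge\frac{(n/2)^2}{\sum R_e}\ge\frac{\sigma n}{16H}\ge\frac{\sigma^3|U|}{256\,kH^2}.
\]
Since $\sigma\ge c\eps$, this proves (c). \qed

\end{document}
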